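# A Short Proof of the Approximation Scheme for the Budgeted Priority $p$-Median Problem in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the BUDGETED PRIORITY $p$-MEDIAN problem, clients and facilities carry priority levels, each level has its own budget of facilities, and a client can be served only by a facility whose level is at least its own. Zhang et al. gave a $(1+\varepsilon)$-approximation algorithm for instances with $n$ points in $\mathbb{R}^d$ and total budget $p$, running in $O(nd\log n)+(p\varepsilon^{-1})^{p\varepsilon^{-O(1)}}n^{O(1)}$ time. Their proof uses coresets, terminal embeddings, and nets. In this paper, we give a short and self-contained proof that uses none of these tools. Our algorithm repeatedly draws $O(\varepsilon^{-2})$ points and opens the facility of a random level that serves them best. Like the earlier algorithm, it is randomized. It succeeds with probability at least $3/4$ and runs in $O(nd)+(2p\varepsilon^{-1})^{O(p\varepsilon^{-2})}n^3$ time.

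**Keywords** Approximation algorithms · Facility location · $p$-Median · Random sampling

**Mathematics Subject Classification** 90C27 · 68W25 · 68W20

## 1 Introduction

Facility location problems ask where a limited number of facilities should be placed so that a given set of clients is served cheaply. In the $p$-MEDIAN problem, at most $p$ facilities are opened, and each client pays its distance to the nearest one. This model is too permissive when some clients need a grade of service that only some facilities offer. Kumar and Sabharwal [1] introduced the following generalization for such situations.

**Definition 1** (BUDGETED PRIORITY $p$-MEDIAN [1]) The input consists of clients $\mathcal C$ and facilities $\mathcal F$ in a metric space with distance $\delta$, levels $\mathcal L=\{1,\dots,|\mathcal L|\}$, a level $\ell(x)\in\mathcal L$ for each $x\in\mathcal C\cup\mathcal F$, and a budget $p_j\ge1$ for each $j\in\mathcal L$. A set $\mathcal D\subseteq\mathcal F$ and a map $\varphi:\mathcal C\to\mathcal D$ form a feasible solution if $\mathcal D$ has at most $p_j$ members of level $j$ for each $j$, and $\ell(\varphi(c))\ge\ell(c)$ for each $c\in\mathcal C$. The goal is to minimize the cost $\sum_{c\in\mathcal C}\delta(c,\varphi(c))$.

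Let $n=|\mathcal C|+|\mathcal F|$ and $p=\sum_{j\in\mathcal L}\lfloor p_j\rfloor$. Kumar and Sabharwal [1] obtained a constant ratio in polynomial time for two levels. For any number of levels, Feng et al. [2] obtained the ratio $3+\varepsilon$ in FPT($p$) time. In general metrics, Cohen-Addad et al. [3] showed that no FPT($p$)-time algorithm beats $1+2e^{-1}$ under the Gap-Exponential Time Hypothesis.

In $\mathbb R^d$, Zhang et al. [4] achieved the ratio $1+\varepsilon$ in $O(nd\log n)+(p\varepsilon^{-1})^{p\varepsilon^{-O(1)}}n^{O(1)}$ time. They apply a terminal embedding [5] both before and after constructing a coreset [6], guess a client and a ring for each optimal facility, and search through nets [7] of these rings. Related Euclidean schemes are known for capacitated clustering [8] and fair-range clustering [9].

Another line of work relies on sampling [10–13]. Its Euclidean algorithms may place centers anywhere in the space, whereas here each center must be a given facility of a suitable level. Carmel and Krauthgamer [14, 15] recently showed that a small uniform sample suffices to choose a single median from any prescribed set of candidates. They also observed that such samples fit into sampling schemes for $k$-median without priorities [14].

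### 1.1 Our Results

We prove the theorem of Zhang et al. [4] from first principles, with a better running time.

**Theorem 1** *Given $\varepsilon\in(0,1)$ and a feasible instance of the BUDGETED PRIORITY $p$-MEDIAN problem with $\mathcal C\cup\mathcal F\subset\mathbb R^d$, there is a randomized algorithm that runs in $O(nd)+(2p\varepsilon^{-1})^{O(p\varepsilon^{-2})}n^3$ time and returns a feasible solution, which is a $(1+\varepsilon)$-approximation with probability at least $3/4$.*

The hidden constants are absolute. As usual, arithmetic operations and random choices take unit time. The algorithm of [4] is also randomized, through its use of [5, 6].

The cost of a solution $(\mathcal D,\varphi)$ can be evaluated in $O(nd)$ time. Keeping the best of $\lceil\log_2 n\rceil$ runs therefore reduces the failure probability to at most $1/n$. Taking $\varepsilon\le1/2$ without loss of generality, the total time is within the bound of [4].

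### 1.2 Our Techniques

Suppose that each cluster of an optimal solution is given a nearly optimal facility of the same level as its own facility. Then the budgets and priorities are satisfied automatically. We find these facilities one at a time, using two facts.

The first fact is that the best facility for a uniform sample of a cluster is nearly best for the whole cluster (Lemma 2). Euclidean distances are squared distances in a Hilbert space [16], so this follows from the variance of a sample mean, as in Inaba et al. [17]. This argument is due to Carmel and Krauthgamer [15, Corollary 1.2]. We include a direct proof of the case we need.

The second fact lets us sample from an unknown cluster. We draw clients in proportion to their distances from the facilities already opened [11, 18]. Three ideas here come from the constrained $k$-means algorithm of Bhattacharya et al. [12]:

- letting opened facilities stand in for nearby clients;
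- treating the most expensive remaining cluster next;
- the form of the error allowed for each cluster.

Their analysis has two cases, according to that cluster's share of the current cost, and it simulates a uniform sample inside a larger one. Goyal et al. [13] instead start from a constant-factor approximate solution.

Our simplification is Lemma 4. It uses a single threshold, which depends on the client, to decide which clients are replaced. After the replacement, our sampling distribution is *pointwise* at least $\Omega(\varepsilon/p)$ times the uniform distribution on the cluster. Lemma 2 then transfers by multiplying probabilities. No case distinction on cluster costs, subsampling, or initial approximation is needed. The only probabilistic estimates in the paper are the inequalities of Markov and Chebyshev.

### 1.3 Preliminaries

Clients and facilities are treated as distinct objects even when their locations coincide, and we assume $\mathcal C\neq\emptyset$. Let $\mathcal F_j$ be the set of facilities of level $j$. Since each budget is at least $1$, we have $|\mathcal L|\le p$. For a point $x$, a nonempty set $\mathcal X$, and a finite multiset or sequence $\mathcal Z$, define
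$$\delta(x,\mathcal X)=\min_{y\in\mathcal X}\delta(x,y),\qquad \Delta(\mathcal Z,x)=\sum_{z\in\mathcal Z}\delta(z,x),\qquad \Delta(\mathcal Z,\mathcal X)=\sum_{z\in\mathcal Z}\delta(z,\mathcal X).$$

Fix an optimal solution and denote its cost by $\mathrm{opt}$. Let $f_1^*,\dots,f_q^*$, where $q\le p$, be its facilities that serve at least one client. Let $\mathcal C_i^*$ be the set of clients served by $f_i^*$. Define $\mathrm{opt}_i=\Delta(\mathcal C_i^*,f_i^*)$ and $b_i=\mathrm{opt}_i+\mathrm{opt}/p$. We say that a facility $f$ *settles* $i$ if
$$\ell(f)=\ell(f_i^*)\qquad\text{and}\qquad\Delta(\mathcal C_i^*,f)\le\mathrm{opt}_i+\varepsilon b_i/2 .$$
Since $\sum_i b_i\le2\,\mathrm{opt}$, we have
$$\sum_{i=1}^q\left(\mathrm{opt}_i+\varepsilon b_i/2\right)\le(1+\varepsilon)\,\mathrm{opt}.\tag{1}$$
Throughout the paper,
$$\eta=\varepsilon/16,\qquad m=\lceil8\eta^{-2}\rceil,\qquad K=6p/\eta,\qquad \rho=\frac1{2pK^m}.$$

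The following classical embedding is used only in the analysis and is never computed.

**Lemma 1** ([16]) *There is a map $\psi$ from $\mathbb R^d$ to a Hilbert space with $\|\psi(x)-\psi(y)\|^2=\delta(x,y)$ for all $x,y\in\mathbb R^d$.*

**Proof** Equip $\mathbb R^d\times\mathbb R$ with the product of the standard Gaussian measure and the Lebesgue measure. Let $\psi(x)$ be the function $(g,t)\mapsto\mathbf 1[t<\langle g,x\rangle]-\mathbf 1[t<0]$. Integrating $(\psi(x)-\psi(y))^2$ over $t$ gives $|\langle g,x-y\rangle|$, whose mean over $g$ is $\sqrt{2/\pi}\,\delta(x,y)$. As $\psi(0)=0$, each $\psi(x)$ lies in $L^2$. Rescaling $\psi$ completes the proof. ∎

## 2 Data Reduction

In this section we reduce a cluster to $m$ points, and the dimension to a polynomial in $n$ and $\varepsilon^{-1}$.

**Lemma 2** (cf. [15]) *Let $\mathcal Y$ be a finite nonempty multiset in $\mathbb R^d$, let $\mathcal G$ be a set of facilities, and let $f^*\in\mathcal G$. Let $\mathcal T$ be a sequence of $m$ independent uniform draws from $\mathcal Y$. With probability at least $1/2$, every $f\in\mathcal G$ minimizing $\Delta(\mathcal T,f)$ satisfies $\Delta(\mathcal Y,f)\le(1+\eta)^2\Delta(\mathcal Y,f^*)$.*

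**Proof** For a multiset $\mathcal Z$, let $\bar\psi(\mathcal Z)$ be the mean of its images under $\psi$, and let $V(\mathcal Z)$ be the mean of $\|\psi(z)-\bar\psi(\mathcal Z)\|^2$ over $z\in\mathcal Z$. Using Lemma 1 and expanding the squares, we get
$$\Delta(\mathcal Z,x)/|\mathcal Z|=\|\psi(x)-\bar\psi(\mathcal Z)\|^2+V(\mathcal Z)\quad\text{for each }x\in\mathbb R^d.\tag{2}$$
Define $r=\|\psi(f^*)-\bar\psi(\mathcal Y)\|$, $\xi=\|\bar\psi(\mathcal T)-\bar\psi(\mathcal Y)\|$, and $a=\Delta(\mathcal Y,f^*)/|\mathcal Y|=r^2+V(\mathcal Y)$. Independence gives $\mathbb E[\xi^2]=V(\mathcal Y)/m\le\eta^2a/8$. By Markov's inequality, $2\xi\le\eta\sqrt a$ holds with probability at least $1/2$. Assume that it holds.

By (2) with $\mathcal Z=\mathcal T$, a minimizer $f$ has $\psi(f)$ at least as close to $\bar\psi(\mathcal T)$ as $\psi(f^*)$ is. The triangle inequality then gives $\|\psi(f)-\bar\psi(\mathcal Y)\|\le r+2\xi$. Consequently,
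$$\Delta(\mathcal Y,f)/|\mathcal Y|\le(r+2\xi)^2+V(\mathcal Y)=a+4r\xi+4\xi^2\le(1+\eta)^2a,$$
where the first step is due to (2), and the last step follows from $r\le\sqrt a$ and $2\xi\le\eta\sqrt a$. ∎

The next lemma serves only to make the dependence of the running time on $d$ additive. It is the standard second-moment bound for CountSketch [19, 20].

**Lemma 3** *Let $\tilde d=\lceil160n^2\varepsilon^{-2}\rceil$. Given $n$ points in $\mathbb R^d$, one can map them to $\mathbb R^{\tilde d}$ in $O(nd+n\tilde d)$ time such that, with probability at least $9/10$, all squared distances are preserved within factors in $[1-\varepsilon/4,1+\varepsilon/4]$.*

**Proof** For each coordinate $u$, choose $\pi(u)\in\{1,\dots,\tilde d\}$ and $\sigma_u\in\{-1,1\}$ uniformly and independently. Define a linear map $h$ by $h(z)_k=\sum_{u:\pi(u)=k}\sigma_uz_u$, which can be evaluated in $O(d+\tilde d)$ time. We have
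$$\|h(z)\|^2-\|z\|^2=2\sum_{u<v}\sigma_u\sigma_v\mathbf 1[\pi(u)=\pi(v)]\,z_uz_v .$$
The terms have mean zero and are uncorrelated, so the variance is $4\tilde d^{-1}\sum_{u<v}z_u^2z_v^2\le2\|z\|^4/\tilde d$. By Chebyshev's inequality, the deviation exceeds $\varepsilon\|z\|^2/4$ with probability at most $1/(5n^2)$. A union bound over the fewer than $n^2/2$ difference vectors completes the proof. ∎

## 3 Our Algorithm

In this section we show that one small sample settles a further cluster with probability independent of $n$ and $d$. We then build a solution by repeating this step.

### 3.1 The Sampling Step

For a nonempty set $\mathcal X\subseteq\mathcal C\cup\mathcal F$, define a distribution $\mu_{\mathcal X}$ as follows. With probability $1/2$, draw a uniform member of $\mathcal X$. Otherwise, draw a client $c$ with probability $\delta(c,\mathcal X)/\Delta(\mathcal C,\mathcal X)$. If $\Delta(\mathcal C,\mathcal X)=0$, always use the first option.

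The following lemma says that, after a small perturbation, the uniform distribution on an expensive cluster is dominated by $K\mu_{\mathcal X}$.

**Lemma 4** *Suppose that $1\le|\mathcal X|\le p$ and that $i\in\{1,\dots,q\}$ satisfies*
$$\Delta(\mathcal C,\mathcal X)\le2\,\mathrm{opt}+p\,\Delta(\mathcal C_i^*,\mathcal X).\tag{3}$$
*Then there is a map $\tau:\mathcal C_i^*\to\mathcal C\cup\mathcal X$ such that*

(a) $\sum_{c\in\mathcal C_i^*}\delta(c,\tau(c))\le2\eta b_i$, *and*

(b) $|\tau^{-1}(x)|/|\mathcal C_i^*|\le K\mu_{\mathcal X}(x)$ *for each $x\in\mathcal C\cup\mathcal X$.*

**Proof** Let $s=|\mathcal C_i^*|$, and define $r(c)=\delta(c,f_i^*)+b_i/s$ for each $c\in\mathcal C_i^*$. If $\delta(c,\mathcal X)\le\eta r(c)$, let $\tau(c)$ be a member of $\mathcal X$ nearest to $c$. Otherwise, let $\tau(c)=c$. Since $\sum_{c\in\mathcal C_i^*}r(c)=\mathrm{opt}_i+b_i\le2b_i$, property (a) holds.

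Property (b) holds for $x\in\mathcal X$, because then $K\mu_{\mathcal X}(x)\ge K/(2p)\ge1$. Any other $x$ in the image of $\tau$ is a client of $\mathcal C_i^*$ with $\tau^{-1}(x)=\{x\}$ and $\delta(x,\mathcal X)>\eta r(x)$. For such an $x$, we have
$$\begin{aligned}
\Delta(\mathcal C,\mathcal X)&\le2\,\mathrm{opt}+p\big(\mathrm{opt}_i+s\,\delta(x,f_i^*)+s\,\delta(x,\mathcal X)\big)\\
&\le ps\big(2r(x)+\delta(x,\mathcal X)\big)\\
&\le3ps\,\delta(x,\mathcal X)/\eta,
\end{aligned}$$
where the first step follows from (3) by summing $\delta(c,\mathcal X)\le\delta(c,f_i^*)+\delta(f_i^*,x)+\delta(x,\mathcal X)$ over $c\in\mathcal C_i^*$, the second step is due to $2\,\mathrm{opt}+p\,\mathrm{opt}_i\le2pb_i$, and the third step is due to $\delta(x,\mathcal X)>\eta r(x)$ and $\eta<1$. Hence $\mu_{\mathcal X}(x)\ge\eta/(6ps)=1/(Ks)$, as desired. ∎

**Corollary 1** *Under the assumptions of Lemma 4, let $\mathcal T$ be a sequence of $m$ independent draws from $\mu_{\mathcal X}$. With probability at least $K^{-m}/2$, every $f\in\mathcal F_{\ell(f_i^*)}$ minimizing $\Delta(\mathcal T,f)$ settles $i$.*

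**Proof** Let $\mathcal Y$ be the multiset $\{\tau(c):c\in\mathcal C_i^*\}$. By (b), every sequence of length $m$ is at least $K^{-m}$ times as likely under $\mu_{\mathcal X}$ as under uniform sampling from $\mathcal Y$. Thus the conclusion of Lemma 2, with $\mathcal G=\mathcal F_{\ell(f_i^*)}$ and $f^*=f_i^*$, holds for $\mathcal T$ with probability at least $K^{-m}/2$. In that event, every minimizer $f$ satisfies
$$\begin{aligned}
\Delta(\mathcal C_i^*,f)&\le\Delta(\mathcal Y,f)+2\eta b_i\\
&\le(1+3\eta)\Delta(\mathcal Y,f_i^*)+2\eta b_i\\
&\le(1+3\eta)(\mathrm{opt}_i+2\eta b_i)+2\eta b_i\\
&\le\mathrm{opt}_i+8\eta b_i,
\end{aligned}$$
where the first and third steps follow from (a) and the triangle inequality, the second step is due to Lemma 2, and the last step uses $\mathrm{opt}_i\le b_i$ and $6\eta\le1$. Since $8\eta=\varepsilon/2$, the facility $f$ settles $i$. ∎

### 3.2 The Construction Step

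Call a set $\mathcal D\subseteq\mathcal F$ *feasible* if it respects the budgets and contains an eligible facility for every client. To *record* such a set is to store it, together with the map connecting each client to its nearest eligible member. In a feasible instance, a single facility of the highest level occurring in $\mathcal F$ forms a feasible set.

---

**Algorithm 1** Construct a solution by sampling

**Require:** $\varepsilon\in(0,1)$ and a feasible instance in $\mathbb R^d$

**Ensure:** A feasible solution

1. Record a single facility of the highest level occurring in $\mathcal F$, and fix a client $c_0$.
2. Perform $\lceil2\rho^{-p}\rceil$ independent *trials*. Each trial starts with $\mathcal D=\emptyset$ and consists of $p$ *rounds* of the following form.
   - Choose $j$ uniformly from the levels with $\mathcal F_j\ne\emptyset$.
   - Draw a sequence $\mathcal T$ of $m$ independent points from $\mu_{\mathcal X}$, where $\mathcal X=\mathcal D\cup\{c_0\}$.
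   - Add to $\mathcal D$ a facility $f\in\mathcal F_j$ minimizing $\Delta(\mathcal T,f)$.
   - If $\mathcal D$ is feasible, record it.
3. Return the cheapest recorded solution.

---

**Lemma 5** *Algorithm 1 runs in $(2p\varepsilon^{-1})^{O(p\varepsilon^{-2})}nd$ time.*

**Proof** A round takes $O((p+m)nd)$ time. There are $p\lceil2(2pK^m)^p\rceil$ rounds in total, where $K=O(p\varepsilon^{-1})$ and $m=O(\varepsilon^{-2})$. ∎

We now consider the cost of the returned solution.

**Lemma 6** *With probability at least $1-e^{-2}$, Algorithm 1 returns a solution of cost at most $(1+\varepsilon)\,\mathrm{opt}$.*

**Proof** Consider one trial, and let $f_t$ be the facility chosen in its $t$-th round. For $0\le t\le q$, let $E_t$ be the event that there are distinct indices $i_1,\dots,i_t$ such that $f_u$ settles $i_u$ for each $u\le t$. The event $E_0$ always holds.

Let $t<q$, and condition on any outcome of the first $t$ rounds for which $E_t$ holds. The next round uses $\mathcal X=\{c_0,f_1,\dots,f_t\}$, which has at most $p$ members. Choose $i\notin\{i_1,\dots,i_t\}$ maximizing $\Delta(\mathcal C_i^*,\mathcal X)$. We have
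$$\Delta(\mathcal C,\mathcal X)\le\sum_{u=1}^t\Delta(\mathcal C_{i_u}^*,f_u)+(q-t)\Delta(\mathcal C_i^*,\mathcal X)\le2\,\mathrm{opt}+p\,\Delta(\mathcal C_i^*,\mathcal X),$$
where the first step is due to the choice of $i$, and the second step follows from (1). Thus (3) holds. The round chooses $j=\ell(f_i^*)$ with probability at least $1/p$, independently of $\mathcal T$. By Corollary 1, $f_{t+1}$ settles $i$ with probability at least $K^{-m}/(2p)=\rho$. Induction gives $\Pr[E_q]\ge\rho^q\ge\rho^p$.

Suppose that $E_q$ holds. Since $\ell(f_u)=\ell(f_{i_u}^*)$ for each $u$, the set $\{f_1,\dots,f_q\}$ has no more facilities of any level than the optimal solution does, and $f_u$ is eligible for every client of $\mathcal C_{i_u}^*$. This set is therefore recorded in round $q$, and by (1) its cost is at most $(1+\varepsilon)\,\mathrm{opt}$. The probability that $E_q$ fails in all trials is at most $(1-\rho^p)^{2\rho^{-p}}\le e^{-2}$. ∎

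**Proof of Theorem 1** Map the clients and facilities to $\mathbb R^{\tilde d}$ by Lemma 3, keeping their levels. Run Algorithm 1 on the resulting instance with $\varepsilon/2$ in place of $\varepsilon$, and return the same facilities and connections for the original instance. Feasibility does not depend on locations, so this solution is feasible.

Lemmas 3 and 5 give the running time $O(nd)+(2p\varepsilon^{-1})^{O(p\varepsilon^{-2})}n^3$. By Lemmas 3 and 6, with probability at least $1-1/10-e^{-2}>3/4$, the approximation ratio is at most
$$\Big(1+\frac\varepsilon2\Big)\sqrt{\frac{1+\varepsilon/4}{1-\varepsilon/4}}\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\le1+\varepsilon .$$
This completes the proof of Theorem 1. ∎

## 4 Conclusions

In this paper we give an elementary proof that the Euclidean BUDGETED PRIORITY $p$-MEDIAN problem has a randomized $(1+\varepsilon)$-approximation algorithm running in FPT($p$) time. The main step is the pointwise comparison of distributions in Lemma 4, which holds in every metric space. Algorithm 1 uses only distances, and its analysis uses Euclidean geometry only through Lemma 1. Lemma 6 therefore also holds for every metric whose square root embeds isometrically in a Hilbert space, such as $\ell_1$.
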